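# Value Alignment Verification by Preference Queries Needs One Round per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown, Schneider, Dragan and Niekum (2021) proposed certifying an autonomous agent with a short "driver's test" that is written once and reused for every agent. We determine how long such a test must be when it consists of preference queries and may be given in $r$ adaptive rounds. In a known MDP with $n$ states, two actions and horizon $H$, a test with $H$ rounds needs only $n$ queries. We prove that with any $r<H$ rounds the worst-case number of queries is $2^{\Theta(n/r+\log n)}$, so saving one round can make the test exponentially longer. For deterministic MDPs whose horizon is at most a small power of $n$, we prove that the number is $n^{\Theta(H^{1/r})}$ for every $r$. The lower bounds allow randomized tests and arbitrary lotteries over trajectories. They hold even when every agent is either perfectly aligned or as misaligned as possible.

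## 1. Introduction

Before handing a risky task to a robot, a person would like to check that it will behave acceptably. Brown et al. (2021) formalized this check as *value alignment verification*. Active reward learning tailors its questions to one agent, whereas their test is prepared in advance. In this paper we study **the cost of preparing the questions in advance**: *how many preference queries are needed if the tester may revise the test only a few times?*

Their Theorem 1 asserts that a rational robot with known reward features can be verified efficiently using any of four query types. The first three ask the robot to report numerical rewards or values. The fourth asks only which of two trajectories it prefers. We show that this fourth case has no efficient solution in general, once the test must pass each aligned robot with some fixed positive probability. We also find how much interaction restores efficiency.

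| Environment | Rounds | Worst-case number of queries |
|---|---|---|
| Stochastic, two actions | $r\ge H$ | $\Theta(n)$ |
| Stochastic, two actions | $r<H$ | $2^{\Theta(n/r+\log n)}$ |
| Deterministic, $n\ge H^{40}$ | any $r$ | $n^{\Theta(H^{1/r})}$ |

The constants in the exponents are absolute, and the original driver's test is the case $r=1$.

The human in our main constructions wants just one thing: that the robot avoid a single hazard. Whether the robot does so depends on how it values the alternative. That value depends on its later choices, all of which the human regards as harmless. The tester is forced to uncover those choices in order.

We first define tests with rounds, give a general condition under which they must be long, and apply it to stochastic environments (Section 4). A case study shows the one-round obstruction with coarse rewards (Section 5). We then treat deterministic environments (Section 6). Complete proofs are in Appendix A.

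## 2. Related work

**Value Alignment Verification:** Brown et al. (2021) build their tests from the half-spaces that describe the rewards consistent with a policy (Ng and Russell, 2000). For preference queries, they argue from the decay of volume under random cuts that logarithmically many queries approximate this polytope well. Their definition of verification, however, requires small error on every robot. We analyze that definition.

**Preference-Based Learning:** Xu et al. (2020) learn from trajectory preferences by working backward through the horizon, as our $H$-round test does. Bıyık and Sadigh (2018) study batches of preference queries. Huang et al. (2022) prove lower bounds on the number of deployments needed to explore unknown dynamics. In our setting the dynamics are known and any state can be queried.

**Comparison Queries:** The study of rounds of comparisons goes back to Valiant (1975). Cohen-Addad et al. (2025) find shortest paths with polynomially many adaptive comparisons, and prove an exponential non-adaptive lower bound for weighted minimum cuts. The closest lower bound that we know for paths is due to Mulmuley and Shah (2001), building on Carstensen (1983). It uses a line of weight vectors along which the shortest path changes $n^{\Omega(\log n)}$ times. An $r$-round test with $q$ queries cuts a line into at most $(2q+1)^r$ pieces, so this method gives bounds of the form $n^{\Omega(\log n)/r}$. For fixed $r$, our exponent is a power of the horizon.

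**Lower Bound Techniques:** Chen et al. (2016) prove that depth-$d$ Boolean circuits for distance-$H$ connectivity need size $n^{\Omega(H^{1/d}/d)}$. Proposition 3 uses series-parallel graphs like theirs. Theorem 2 avoids the analogous loss of $1/r$ by using random layered graphs, which Rossman (2014) used at the critical density. Our deterministic upper bound is the folklore method of repeated powering. We borrow widely separated scales from Grigoriev et al. (1996) and reward shaping from Ng et al. (1999). Generic potentials are also used to confine comparisons to the cycle space by Cai (2026).

## 3. Notation

An environment has at most $n$ states, known transitions, and a discount factor $\gamma\in(0,1)$. A *terminal* state pays its reward once and ends the episode. The environment has *horizon* $H$ if every trajectory, from every state, reaches a terminal state within $H$ steps.

Rewards are linear in known features $\phi(s)\in\mathbb R^k$. The human's reward is $w^\top\phi(s)$, with $w$ known. The robot acts optimally for unknown weights $w'$. Its *loss* is

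$$\operatorname{loss}(w')=\max_{\pi\in OPT(w')}\ \max_s\ \big(V^*_w(s)-V^\pi_w(s)\big),$$

where $OPT(w')$ is the set of policies that take only actions optimal under $w'$. The robot is *$\epsilon$-aligned* if its loss is at most $\epsilon$. In our lower bounds, all optimal policies of a robot have the same loss, so tie-breaking plays no role.

A preference query presents two trajectories, or two lotteries over trajectories. Its answer is $\operatorname{sign}(x^\top w')\in\{-,0,+\}$, where $x$ is the difference of their expected discounted feature counts. Our lower bounds permit **every** $x\in\mathbb R^k$ as a query.

## 4. Value Alignment Verification in Rounds

Fix $\epsilon\in[0,1)$ and error rates with $\beta:=1-\delta_{\rm fpr}-\delta_{\rm fnr}>0$.

**Definition 1.** An **$r$-round test** of length $q$ asks at most $q$ queries in total, in $r$ batches. Each batch may depend on random coins and on the answers to earlier batches. The test must pass each $\epsilon$-aligned robot with probability at least $1-\delta_{\rm fnr}$, and each other robot with probability at most $\delta_{\rm fpr}$.

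These are the error requirements in Equation (2) of Brown et al. (2021). The tests in Theorems 1 and 2 make no errors. They recover the robot's optimal actions at every state, from which the loss can be computed.

### 4.1 Ties and the Aligned Reward Polytope

Brown et al. fix a policy $\pi$ that is optimal for the human. They check that $Q^\pi_{w'}(s,a)>Q^\pi_{w'}(s,b)$ whenever $a$ is optimal for the human and $b$ is not. If the human has one optimal action in every state, this is a correct one-round test for $\epsilon=0$.

Their Lemma 1 states the sufficiency of this check without assuming uniqueness, but it can fail when there are ties. Let a start state lead either to a terminal state with zero features or to a hazard. Let the hazard lead to a choice between two terminal states. Use indicator features for the hazard and these two states, and let $w=(-1,0,0)$. By symmetry, assume that $\pi$ picks the first of the two with probability at least $1/2$. The robot $w'=(-1,-2/\gamma,2/\gamma)$ passes the check. Yet it enters the hazard, since doing so earns it $\gamma>0$.

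Our lower bounds show that no other short test repairs this. They also persist for humans without ties whenever $\epsilon>0$. Each robot that we use has loss $0$ or $1$. A small generic perturbation of $w$ removes the ties in our environments and changes every loss by less than $\min(\epsilon,1-\epsilon)$, so it changes no verdict.

### 4.2 A Sufficient Condition for Long Tests

Given vectors $U=(u_1,\dots,u_J)$ and a small $\eta>0$, consider the robot

$$w'(\eta)=\sum_{i=1}^J\eta^iu_i .$$

As $\eta\to0$, its answer to $x$ becomes the sign of the first nonzero number among $x^\top u_1,\dots,x^\top u_J$, or $0$ if there is none. We call this the *limit answer*.

Now let $U$ be random, on a finite probability space. Let $X_0,\dots,X_r$ be random variables, which we think of as information disclosed in stages. A query is **settled at stage $j$** if its limit answer is constant given the realized values of $X_0,\dots,X_j$.

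**Lemma 1.** *Suppose that the following hold.*

1. *For every query $x$ and every $1\le j\le r$,*
$$\Pr[x\text{ is not settled at stage }j\mid X_0,\dots,X_{j-1}]\le p .$$
2. *There are a random bit $b$ and an event $\mathcal E$ of probability $\alpha$, determined by $X_0,\dots,X_r$. On $\mathcal E$, the bit is uniform given $X_0,\dots,X_r$, and $\operatorname{loss}(w'(\eta))=b$ for all small $\eta$.*

*Then every $r$-round test has length at least $\alpha\beta/p$.*

*Proof sketch.* Except with probability $pq$, every query of round $j$ is settled at stage $j$. The verdict then cannot depend on $b$ (Appendix A.1). ∎

The same scales give a standard baseline, also proved in Appendix A.1.

**Proposition 1.** *For $n\ge3$, there is a deterministic MDP with at most $n$ states, two actions and horizon one in which every test, with any number of rounds, has length at least $\beta\lfloor (n-1)/2\rfloor$.*

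### 4.3 A Threshold at $H$ Rounds

**Theorem 1.** *Consider MDPs with at most $n$ states, at most two actions per state, and horizon $H$.*

1. *Every such MDP has an $H$-round test of length $n$.*
2. *For every $r$, it has an $r$-round test of length $n\,2^{\lceil n/r\rceil}$.*
3. *If $r<H$ and $n\ge21r$, then for every $\gamma$ there is such an MDP in which every $r$-round test has length at least*
$$\frac{\beta}{3}\,2^{\,n/(210r)} .$$

*Proof sketch.* The upper bounds use backward induction, with comparisons between the rollout distributions of policies.

For the lower bound, we stack $r+1$ layers of binary decisions. We add a large shaping term to the robot's reward, which leaves its policy unchanged. A query is then uninformative unless it is a conserved signed flow through the MDP.

We group the states of each layer into triples. The robot has strong preferences at two states of a triple and a weak preference at the third. Its choice at the first state determines which of the other two is weak. To see a weak preference, a query must cancel all strong preferences in that layer and all preferences in the layer below. This is unlikely if it probes many triples. If it probes few, the transitions spread its flow over many weak states of the layer below, whose optimal actions it must already know. Each round therefore uncovers only one layer of weak preferences (Appendix A.2). ∎

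## 5. Case Study

For one round and comparisons of feasible trajectories, the obstruction needs no separated scales. Consider a corridor of $g$ columns with two cells each. At each step the agent picks a cell of the next column, and the last column is terminal. From the start state it may enter the corridor or a terminal hazard. The human assigns $-1/\gamma$ to the hazard and $0$ to everything else. Use indicator features, and let $\gamma^g\ge1/2$.

Two rounds and $g+1$ queries suffice. First compare the two cells of each column, and then compare the best route with the hazard.

**Proposition 2.** *In this MDP, a one-round test that compares feasible trajectories has length at least $\beta e^{g/128}$.*

*Proof.* Give the robot rewards $+1$ and $-1$ in each column, in independent random orders, and reward $0$ at the start. Its best route earns between $g/2$ and $\gamma g$. It is therefore aligned if its hazard reward is $g/4$, and has loss $1$ if its hazard reward is $2g$.

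A query can distinguish these cases only if one trajectory visits the hazard and the other avoids it while earning at least $g/8$. By Hoeffding's inequality, this has probability at most $e^{-g/128}$ for each query. A union bound gives $\beta\le qe^{-g/128}$. ∎

## 6. Deterministic Environments

With deterministic transitions, a tester can optimize separate stretches of a trajectory simultaneously and then join them. We show that this is optimal up to a constant factor in the exponent, for all $r$ at once.

**Theorem 2.** *Let $H\ge2$ and $r\ge1$. Every deterministic MDP with at most $n$ states and horizon $H$ has an $r$-round test of length $n^{12H^{1/r}}$ that compares only feasible trajectory segments. If $n\ge H^{40}$, then for every $\gamma$ there is such an MDP in which every $r$-round test has length at least*

$$\beta\,n^{H^{1/r}/1600}.$$

In this range, tests of polynomial length need $\Theta(\log H)$ rounds.

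*Proof sketch.* After shaping, every informative query contains a cycle in its support. At each scale, the robot's reward penalizes the edges outside a hidden subgraph. A query sees past that scale only if its cycle lies in the subgraph. We obtain the subgraphs by repeatedly thinning a complete layered graph toward the critical density of directed percolation. We delete their short cycles, and show that a route from start to goal survives with sufficient probability. A fixed long cycle is very unlikely to survive a thinning (Appendices A.3–A.5). ∎

A simpler construction, given in Appendix A.3, needs only two actions. It yields $2^{\Omega(n^{1/r})}$ queries for each fixed $r$.

**Proposition 3.** *For all $g,r\ge1$, there is a deterministic MDP with two actions and at most $2(2g+1)^r+2$ states in which every $r$-round test has length at least $\beta2^g$.*

## 7. Discussion

A short, fixed preference test for exact alignment exists when the human prescribes every action. Once the human allows harmless variation, the tester may need to interview the robot. In the worst case the interview takes logarithmically many rounds in a deterministic environment, and one round per step in a stochastic one.

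These results have three limits. First, the multi-round constructions use many features and robots whose preferences span widely separated scales. Tight bounds under a limit on either quantity remain open. Second, the bounds do not apply to tests that may always reject some aligned robots. Third, we have not optimized the constants or the condition $n\ge H^{40}$.

## A. Theory and Proofs

### A.1 Proofs of Lemma 1 and Proposition 1

Fix $U$ and the coins of a test. When run against the limit answers, the test asks finitely many queries. For all small $\eta$, the robot $w'(\eta)$ gives the same answers to them. By dominated convergence over the coins, the test's error guarantees therefore hold for the limit answers too. We work with these answers from now on.

*Proof of Lemma 1.* Fix the coins. Let $\mathcal G_j$ be the event that, for every $i\le j$, all queries of round $i$ are settled at stage $i$. By induction, $X_0,\dots,X_j$ determine whether $\mathcal G_j$ holds and, if it does, the answers in the first $j$ rounds.

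On $\mathcal G_{j-1}$, the queries of round $j$ are thus determined by $X_0,\dots,X_{j-1}$. Condition 1 gives

$$\Pr[\mathcal G_r\text{ fails}]\le p\sum_{j=1}^r\mathbb E[\text{number of queries in round }j]\le pq .$$

On $\mathcal G_r$, the verdict is a function of $X_0,\dots,X_r$. Given $\mathcal E$, these variables are independent of $b$. Averaging over the coins,

$$\beta\le\Pr[\text{pass}\mid\mathcal E,b=0]-\Pr[\text{pass}\mid\mathcal E,b=1]\le\Pr[\mathcal G_r\text{ fails}\mid\mathcal E]\le pq/\alpha .\qquad∎$$

*Proof of Proposition 1.* Take $k=\lfloor(n-1)/2\rfloor$ decision states. State $i$ chooses between a shared terminal state with zero features and a terminal hazard with features $e_i/\gamma$. Let $w=-\sum_ie_i$.

The robot $-\sum_i\eta^ie_i$ has loss $0$. Reversing the sign of its $i$th coordinate gives loss $1$, and changes the limit answer only for queries whose first nonzero coordinate is $i$. For some $i$, the run on the aligned robot contains such a query with probability at most $q/k$. Hence $\beta\le q/k$. ∎

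### A.2 Proof of Theorem 1

**Upper bounds.** For part 1, round $j$ treats the states whose longest path to termination has $j$ steps. An optimal policy for the robot is already known on all their descendants. One query per state compares the two actions, each followed by that policy.

For part 2, order the states so that successors come first, and divide them into $r$ consecutive blocks of size at most $\lceil n/r\rceil$. In round $j$, extend the known optimal policy on earlier blocks by every assignment of actions to block $j$. For each extension and each state of the block, compare the two actions followed by that extension. The optimal actions can then be read off in order, each time from an extension that is optimal on all earlier states.

**The environment.** For part 3, let $m=\lfloor n/(21r)\rfloor$ and $W=3m$. There are layers $0,\dots,r+1$, and layer $i$ contains a *reference state* $o_i$. Layer $0$ contains only $o_0$, which is terminal. Every other layer also has $W$ decision states, grouped into $m$ triples, with actions $0$ and $1$.

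Each such state-action pair $(s,a)$ has a private terminal state with features $(2/\gamma)e_{(s,a)}$. All other states have zero features. There are $(9m+1)(r+1)+1\le n$ states. We write a query as $x=(x_1,\dots,x_{r+1})$, with one block $x_i\in\mathbb R^{2W}$ per layer, and write weights in the same way.

We define three linear maps.

- $B:\mathbb R^{2W}\to\mathbb R^W$ adds the two coordinates of each state.
- $T:\mathbb R^{2W}\to\mathbb R^W$ acts separately on each triple. Write $z_{ca}$ for the coordinate of action $a$ at state $c\in\{1,2,3\}$. Then
$$Tz=(z_{11}+z_{20}-z_{10}-z_{30},\ \ z_{21}-z_{20},\ \ z_{31}-z_{30}).$$
- $C$ is a positive multiple of the $W\times W$ Cauchy matrix $\big(1/(i+i')\big)_{i,i'}$.

Every square submatrix of a Cauchy matrix is nonsingular. Consequently,

$$t\ne0\quad\Longrightarrow\quad Ct\text{ has fewer than }|\operatorname{supp}t|\text{ zero coordinates}.\tag{1}$$

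Let $M=CT$. For $i\ge1$, the single action at $o_i$ moves with probability $1/2$ to $o_0$, and otherwise to a uniform state of layer $i-1$. A decision pair $(s,a)$ in layer $i$ moves with probability $1/2$ to its private terminal state, and otherwise into layer $i-1$. For $i\ge2$, it reaches each decision state $s'$ of that layer with probability

$$\frac1{2(W+1)}+\frac{M_{s',(s,a)}}{\gamma},$$

and the remaining mass goes to $o_{i-1}$. We scale $C$ so that all these probabilities are positive. The horizon is $r+1\le H$.

For any robot $w'$, it follows that

$$Q^*_{w'}(s,a)-V^*_{w'}(o_i)=w'(s,a)+\sum_{s'}M_{s',(s,a)}\big(V^*_{w'}(s')-V^*_{w'}(o_{i-1})\big),\tag{2}$$

where $s'$ ranges over the decision states of layer $i-1$.

**The robots.** Each triple has three positive parameters $\theta_1,\theta_2,\theta_3$ and three uniform bits $b_1,b_2,b_3$. All bits in the construction are independent. At state $c$, give action $1-b_c$ a gap of zero. Give action $b_c$ the gap

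$$\theta_1\ \ (c=1),\qquad b_1\theta_1+\theta_2\ \ (c=2),\qquad(1-b_1)\theta_1+\theta_3\ \ (c=3).$$

Let $d_i\in\mathbb R^{2W}$ collect the gaps of layer $i$. Take further parameters $v_1,\dots,v_{r+1}\in\mathbb R^W$, put $v_0=0$, and set

$$w'_i=B^\top v_i-M^\top v_{i-1}-d_i .$$

By (2) and induction on $i$, we have $Q^*_{w'}(s,a)-V^*_{w'}(o_i)=v_i(s)-d_i(s,a)$. The robot's unique optimal action at state $c$ is therefore $1-b_c$.

Order the parameters as follows. First come all coordinates of all the $v_i$. Then, for $i=1,\dots,r+1$, come the $\theta_1$ parameters of layer $i$, followed by its $\theta_2$ and $\theta_3$ parameters. Give them the values $\eta,\eta^2,\eta^3,\dots$ in this order. Since $w'$ is linear in the parameters, it has the form required by Lemma 1.

Call state $2$ of a triple *weak* if $b_1=0$, and state $3$ weak otherwise. The bit of the weak state is the *fine bit*, and the other two bits are *coarse*. For $0\le j\le r$, let $X_j$ consist of all bits in layers at most $j$ and the coarse bits in layer $j+1$.

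**The coefficients of a query.** With $x_{r+2}=0$,

$$x^\top w'=\sum_i(Bx_i-CTx_{i+1})^\top v_i-\sum_ix_i^\top d_i .\tag{3}$$

Let $z$ be the restriction of $x$ to one triple. That triple contributes $\kappa_1\theta_1+\kappa_2\theta_2+\kappa_3\theta_3$ to the last sum, where

$$\kappa_1=z_{1b_1}+b_1z_{2b_2}+(1-b_1)z_{3b_3},\qquad\kappa_2=z_{2b_2},\qquad\kappa_3=z_{3b_3}.$$

The coefficient $\kappa_1$ depends only on the coarse bits. It is a uniform choice among

$$z_{10}+z_{30},\quad z_{10}+z_{31},\quad z_{11}+z_{20},\quad z_{11}+z_{21},$$

and these four numbers are all equal exactly when $Tz=0$. We obtain three facts.

- **(a)** If $Tz\ne0$, then $\Pr[\kappa_1=0]\le3/4$.
- **(b)** If $Tz=0$, then $\kappa_1,\kappa_2,\kappa_3$ do not depend on the bits. They all vanish only if $z=0$.
- **(c)** Fix the coarse bits and let $c$ be the weak state. If $z_{c0}+z_{c1}\ne0$, then $\Pr[\kappa_c=0]\le1/2$.

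**Condition 1.** Fix $x$, a stage $1\le j\le r$, and $X_0,\dots,X_{j-1}$. If some coefficient of a $v_i$ in (3) is nonzero, the limit answer does not depend on the bits. We may therefore assume that

$$Bx_i=CTx_{i+1}\quad\text{for all }i.\tag{4}$$

The variable $X_j$ determines all coefficients up to and including those of the $\theta_1$ parameters in layer $j+1$. If any of these is nonzero, then $x$ is settled at stage $j$. Let $t=Tx_{j+1}$.

*Case 1: $t=0$.* If $x_i=0$ for all $i>j$, then $x$ is settled. Otherwise, take the least $i>j$ with $x_i\ne0$. Then $Tx_i=0$. This is the assumption when $i=j+1$, and otherwise it follows from $CTx_i=Bx_{i-1}=0$. By (b), the coefficients of layer $i$ are independent of the bits and are not all zero. The coefficients of layers strictly between $j$ and $i$ vanish. So $x$ is settled.

*Case 2: $t$ is nonzero on at least $m/4$ triples.* The coarse bits of layer $j+1$ are independent of the conditioning. By (a), the coefficients $\kappa_1$ of that layer all vanish with probability at most $(3/4)^{m/4}$.

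*Case 3: $t\neq0$, and $t$ is nonzero on fewer than $m/4$ triples.* By (1) and (4), $Bx_j=Ct$ has fewer than $3m/4$ zero coordinates. It is therefore nonzero at more than $m/4$ of the $m$ weak states of layer $j$. The conditioning determines which states these are, but their fine bits remain independent and uniform. By (c), their coefficients all vanish with probability at most $2^{-m/4}$.

Thus Condition 1 holds with $p=(3/4)^{m/4}\le2^{-m/10}$.

**Condition 2.** Choose one triple in layer $r+1$. The human has weight $-1$ on action $0$ at its state $2$, and weight $0$ on every other feature. The robot's loss is then the bit $b_2$ of this triple.

Let $\mathcal E$ be the event that $b_1=0$ in this triple. It has probability $1/2$ and is determined by $X_r$. On $\mathcal E$, the bit $b_2$ is fine, so it is uniform given $X_0,\dots,X_r$. Lemma 1 yields

$$q\ge\frac\beta2\,2^{m/10}\ge\frac\beta3\,2^{n/(210r)}.\qquad∎$$

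### A.3 From Hidden Subgraphs to Long Tests

Let $G$ be a directed multigraph with layers $0,\dots,L$, where layer $0$ is $\{s\}$ and layer $L$ is $\{t\}$. Edges join consecutive layers, and every vertex lies on a directed $s$–$t$ path. Add one edge $e^*$ from $s$ to $t$. The word *cycle* always refers to the underlying undirected multigraph.

We build a deterministic MDP with a state for each vertex and each edge of $G$. At a vertex, the agent selects an outgoing edge, which then leads to its head. The vertex $t$ is terminal. One more action at $s$ leads to a terminal hazard, which represents $e^*$.

Each edge state, including the hazard, has its own indicator feature, multiplied by $\gamma^{-d}$, where $d$ is its distance from $s$ in the MDP. The return of a route from $s$ is then the sum of its edge weights. The horizon is $2L$. The human has weight $-1$ on $e^*$ and $0$ elsewhere.

**Lemma 2.** *Let $F_1,\dots,F_r$ be random sets of edges of $G$, where $F_j$ is determined by finitely valued random variables $X_0,\dots,X_j$. Suppose that every cycle $\Gamma$ of $G+e^*$ satisfies*

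$$\Pr[\Gamma\subseteq F_j+e^*\mid X_0,\dots,X_{j-1}]\le p\qquad(1\le j\le r).$$

*Suppose also that $\bigcap_jF_j$ contains a directed $s$–$t$ path with probability $\alpha$. Then every $r$-round test has length at least $\alpha\beta/p$.*

*Proof.* Form the list $U$ in three parts.

1. For each vertex, include the vector that is $+1$ on its incoming edges and $-1$ on its outgoing edges in $G+e^*$.
2. For $j=1,\dots,r$ in order, and each edge $e$ of $G$, include $-\mathbf 1_e$ if $e\notin F_j$, and the zero vector otherwise.
3. Include $(2b-1)\mathbf 1_{e^*}$, where $b$ is an independent uniform bit.

A query that is not settled at stage $j$ must be nonzero, conserve flow at every vertex, and be supported in $F_j+e^*$. The support of a nonzero conserved flow has no vertex of degree one, so it contains a cycle. Fixing one such cycle gives Condition 1 of Lemma 1.

The vectors of the first part add the same amount to every route from $s$, including the hazard. If $\bigcap_jF_j$ contains a path, that path incurs no penalty from the second part. The robot then strictly prefers the hazard when $b=1$, and strictly avoids it when $b=0$. This is Condition 2. ∎

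*Proof of Proposition 3.* Let $D_r$ be a single edge from $s$ to $t$. Obtain $D_{j-1}$ from $D_j$ by replacing each edge with a chain consisting of one edge followed by $g$ pairs of parallel edges. Then $G=D_0$ has $(2g+1)^r$ edges, and its MDP has the stated numbers of states and actions.

Starting with $F_0=G$, we maintain that $F_j$ is a subdivision of $D_j$. To form $F_j$ from $F_{j-1}$, keep one uniformly random branch of each of these pairs in $D_{j-1}$, independently. Let $X_j=F_j$.

Any cycle that can lie in $F_j+e^*$ is a subdivided cycle of $D_j+e^*$. It therefore uses a specified branch in each of at least $g$ pairs, and survives with probability at most $2^{-g}$. Since $F_r$ is a path, Lemma 2 applies with $\alpha=1$. ∎

### A.4 Subgraphs from Near-Critical Percolation

**Lemma 3.** *Let $g\ge50$ be an integer, $L=g^r$, and $N\ge L^{13}$. Let $G$ have $N$ vertices in each interior layer and all edges between consecutive layers. Then the hypotheses of Lemma 2 can be met with*

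$$p=N^{-(g-1)/50},\qquad\alpha\ge1/(12L^2).$$

*Proof.* Define

$$h_j=g^{-j}\ln N,\qquad\lambda_j=e^{h_j},\qquad\ell_j=g^j/50 .$$

Let $G_0=G$. Obtain $G_j$ by keeping each edge of $G_{j-1}$ independently with probability $\lambda_j/\lambda_{j-1}=e^{-(g-1)h_j}$. Thus $G_j$ contains each edge independently with probability $\lambda_j/N$.

Let $X_j=G_j$, and let $K_j$ be the union of the directed $s$–$t$ paths in $G_j$. Let $F_j$ consist of the edges of $K_j$ that lie on no cycle of $K_j$ of length at most $\ell_j$.

**Step 1: A fixed cycle rarely survives.** Any cycle in $F_j+e^*$ has more than $\ell_j$ edges of $G$. This holds by construction if it avoids $e^*$, and otherwise it has at least $L$ such edges. All of them must survive the $j$th thinning, which has conditional probability at most $e^{-(g-1)h_j\ell_j}=p$.

It remains to bound $\alpha$. In Steps 2 and 3 we fix $j$ and drop it from $h,\lambda,\ell$.

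**Step 2: Rays are unlikely.** Let $m=\lceil1/h\rceil\le L$. A *ray* at $v$ is a path of $m$ edges from $v$ that moves always forward or always backward. We claim that a ray at a given vertex, in a given direction, exists in $G_j$ with probability at most

$$\sigma:=\min(1,11h).$$

Note that $\sigma\ge1/L$.

The numbers of vertices reached in successive layers are dominated by a branching process with $\operatorname{Bin}(N,\lambda/N)$ offspring. Its survival probabilities satisfy $y_0=1$ and $y_{i+1}=1-(1-\lambda y_i/N)^N$. For $0\le z\le N$,

$$1-(1-z/N)^N\le\frac z{1+z/4}.$$

For $z>2$ this is trivial. For $z\le2$, Bernoulli's inequality gives $(1-z/N)^{N/2}\ge1-z/2$, so the left side is at most $z-z^2/4$, which suffices.

Hence $1/y_{i+1}\ge1/(\lambda y_i)+1/4$, and so $1/y_m\ge m\lambda^{-(m-1)}/4$. Since $\lambda^{m-1}\le e$, we get $y_m\le4eh\le11h$.

**Step 3: A surviving path rarely meets a short cycle.** Fix a directed $s$–$t$ path $P$ and condition on $P\subseteq G_r$. The edges outside $P$ still belong to $G_j$ independently with probability $\lambda/N$. We claim that

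$$\Pr[P\not\subseteq F_j\mid P\subseteq G_r]\le89L^6N^{-0.7}.\tag{5}$$

Suppose that an edge of $P$ lies on a cycle of $K_j$ of length at most $\ell$. This cycle contains a path $v_0,v_1,\dots,v_a$, with $2\le a\le\ell$, that meets $P$ exactly at its endpoints. Call an interior vertex $v_i$ a *turn* if $v_{i-1}$ and $v_{i+1}$ are in the same layer.

Mark the vertices of $P$. Walk from $v_0$ along this path, marking each new vertex. On reaching a new turn, first make a side trip: continue in the direction of arrival for $m$ edges of $K_j$, again marking vertices. Then resume from the turn. Stop the whole procedure as soon as an edge leads to a marked vertex, and call that edge the *closing edge*.

A side trip can always be continued until it is complete or the procedure stops. Indeed, every vertex of $K_j$ lies on an $s$–$t$ path, and $s$ and $t$ are marked. The procedure stops at $v_a$ at the latest. The traversed edges are distinct and lie outside $P$. In particular, the closing edge is new, because a side trip leaves its turn on the side opposite to both path neighbors.

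Define the *skeleton* to consist of:

1. the traversed part $v_0,\dots,v_i$ of the path, excluding the closing edge, where $1\le i<a$;
2. the unfinished side trip at $v_i$, if there is one;
3. the completed side trip that contains the far endpoint of the closing edge, if that endpoint lies on neither $P$ nor part 1;
4. the closing edge.

Let $\tau$ be the number of turns among $v_1,\dots,v_{i-1}$. Each of these turns has a completed ray, and at most one of those rays is in the skeleton. The others are edge-disjoint from the skeleton and from each other. Their roots and directions are determined by the skeleton.

The inequality of van den Berg and Kesten (1985) states that, for independent edges, increasing events occur on disjoint sets of edges with probability at most the product of their probabilities. A given skeleton with $f$ edges therefore occurs, together with these rays, with probability at most $(\lambda/N)^f\sigma^{\tau-1}$.

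We sum this bound over skeletons. An edge to a new vertex in a given direction has at most $N$ choices, so it contributes a factor of at most $\lambda$.

- Part 1 has at most $2L$ starting points, $L$ lengths and two initial directions. Each later step either turns or does not. Including the weight $\sigma^\tau$, it contributes at most $4L^2\lambda^\ell(1+\sigma)^\ell\le4L^2e^{12h\ell}=4L^2N^{0.24}$.
- Part 2 contributes at most $m\lambda^m\le L\lambda^m$.
- Part 3 contributes at most $1+\ell\lambda^m\le L\lambda^m$.
- The closing edge starts at the end of part 2, or at $v_i$ if that part is empty. Its far endpoint lies on $P$, part 1 or part 3. It contributes at most $3L\lambda/N$.
- The remaining factor $\sigma^{-1}$ is at most $L$.

The total is at most $12L^6\lambda^{2m+1}N^{-0.76}$. Since $\lambda^{2m+1}\le e^2\lambda^3\le e^2N^{0.06}$, this proves (5).

**Step 4: A path survives all deletions.** Let $Z$ count the directed $s$–$t$ paths in $G_r$, and let $Z'\le Z$ count those in $\bigcap_jF_j$. Since $\lambda_r^L=N$,

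$$\mathbb EZ=N^{L-1}(\lambda_r/N)^L=1 .$$

Summing (5) over the $r\le L$ stages gives $\mathbb EZ'\ge1-89L^7N^{-0.7}\ge1/2$.

By symmetry and $\mathbb EZ=1$, we have $\mathbb EZ^2=\mathbb E[Z\mid P\subseteq G_r]$. Any other path differs from $P$ in some number $c\ge1$ of excursions, whose lengths sum to at most $L$. Each excursion has at most $L^2$ choices of endpoints. Given its endpoints, an excursion of length $d$ has expected count at most $\lambda_r^d/N$. Thus

$$\mathbb EZ^2\le1+\lambda_r^L\sum_{c\ge1}(L^2/N)^c\le3L^2 .$$

By Cauchy–Schwarz, $\Pr[Z'>0]\ge(\mathbb EZ')^2/\mathbb EZ^2\ge1/(12L^2)$. ∎

### A.5 Proof of Theorem 2

**Lower bound.** Let $g=\lfloor(H/2)^{1/r}\rfloor$, so that $g\ge H^{1/r}/4$. If $g<50$, then $H^{1/r}<100$. The claimed bound is then at most $\beta n^{1/16}$, and it follows from Proposition 1.

Otherwise, take $L=g^r\le H/2$ and $N=\lfloor n^{1/3}\rfloor$. Then $N\ge L^{13}$ and $N\ge n^{1/4}$. The MDP of the graph in Lemma 3 has at most $LN^2+LN+1\le n$ states and horizon $2L\le H$. Since $12L^2\le N^{1/4}$, Lemmas 2 and 3 give

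$$q\ge\beta N^{(g-1)/50-1/4}\ge\beta N^{g/100}\ge\beta n^{H^{1/r}/1600}.$$

**Upper bound.** Let $g=\lceil H^{1/r}\rceil$. Call a path *best* if it maximizes the robot's return among paths with the same endpoints and the same number of steps. Replacing a segment of a path by a best segment of the same endpoints and length cannot lower its return.

We maintain that, after round $j$, a best path is known for every pair of endpoints and every feasible length at most $g^j$. For $j=0$ no queries are needed.

In round $j$, split each length at most $g^j$, in a fixed way, into $g$ nonnegative lengths at most $g^{j-1}$. For every starting state and every sequence of $g$ subsequent endpoints, concatenate the known best segments, if they exist. Feasible lengths are less than $n$, so this gives at most $n^{g+2}$ candidates. They include a best path for every pair of endpoints and every feasible length at most $g^j$. Add every feasible extension of a candidate by one preceding state, and compare all pairs of the resulting paths. This takes at most $2n^{2g+6}$ queries and maintains the invariant.

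Stop once $g^j$ covers all feasible lengths, which takes at most $\min(r,n)$ rounds. The last round includes an optimal continuation of every state-action pair, so its answers determine all optimal actions. The total length is at most $n^{2g+8}\le n^{12H^{1/r}}$. ∎
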